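# The Cost of Restarts: Local Cover Times on Graphs of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk neural network (RWNN) predicts a function of the radius-$r$ ball around a vertex from the record of a walk that restarts at this vertex. Kim et al. (2025) proved that length $e^{O(r)}$ suffices for universality on bounded-degree graphs, and left better bounds open. We determine how much better they can be, in the worst case over graphs whose radius-$s$ balls all have at most $As^d$ vertices, for a large enough constant $A$. We allow any invariant walk of bounded range (look-ahead and memory), adaptive restarts, and any reader. For $1\le d<2$, the optimal length is $r^{2/(2-d)}$ up to logarithmic factors. For $d\ge2$ it is superpolynomial: its logarithm has order $r^{1/3}$ for $d=2$, $r^{(d-1)/2}$ for $2<d<3$, $r/\sqrt{\log r}$ for $d=3$, and $r$ for $d>3$. The optimal local cover time obeys the same bounds, and the uniform walk attains them. For $d\ge 2$, polynomial length is possible if and only if the range is $\Omega(r)$. For the uniform walk, the rate $\exp(\Theta(r^{1/3}))$ already occurs on subgraphs of the square grid.

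## 1 Introduction

Random walk neural networks (RWNNs) learn on a graph by passing the record of a random walk to a sequence model (Kim et al., 2025). In a vertex-level task on a very large graph, the target depends on the ball $B_r(v)$ around a query vertex $v$. A walk may leave this ball long before it has seen all of it, so Kim et al. restart the walk at $v$. They show that the ball then has finite cover time, and deduce universality. Their bounds are exponential in $r$, and they leave tightening them as future work.

On a regular tree an exponential bound is unavoidable, since the ball itself is exponentially large. This says nothing about whether restarts are efficient. We therefore study graphs of polynomial growth, where the ball has $O(r^d)$ vertices and can be toured in $O(r^d)$ steps. On lattices, restarts do give polynomial hitting times (Janson & Peres, 2012).

This raises three questions. Do restarts give polynomial cover times whenever balls are polynomially small? If not, can degree biases, non-backtracking, or a longer memory help? And can a reader succeed with a walk that is too short to cover the ball?

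**Table 1:** Optimal worst-case length for vertex-level universality, for walks of bounded range on graphs with $|B_s(u)|\le As^d$ and $A$ a large constant. The bound of Kim et al. is $e^{O(r)}$ in every row.

| Growth exponent | Optimal length (Theorem 3.1) |
|---|---|
| $1\le d<2$ | $r^{2/(2-d)}$, up to powers of $\log r$ |
| $d=2$ | $\exp(\Theta(r^{1/3}))$ |
| $2<d<3$ | $\exp(\Theta(r^{(d-1)/2}))$ |
| $d=3$ | $\exp(\Theta(r/\sqrt{\log r}))$ |
| $d>3$ | $\exp(\Theta(r))$ |

**Contributions.** For $d\ge2$ and walks of bounded range, the worst-case answer to all three questions is no. Table 1 gives the optimal length in every regime. In particular, the bound $e^{O(r)}$ can be lowered to $e^{o(r)}$ exactly when $d\le3$. Our lower bounds are information-theoretic, and they hold for the single task of deciding whether the ball contains a triangle.

We also let the walk see and remember $\rho$ steps, with $\rho$ growing with $r$. For $d>3$ and $\rho\le r/12$, the optimal length is $\exp(\Theta((r/\rho)\log 2\rho))$. For every $d\ge2$, it is polynomial if and only if $\rho=\Omega(r)$.

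These results rest on a sharp estimate of the probability of reaching a vertex between two restarts. The estimate also determines the worst case of probabilistic under-reaching for $d\ge2$. Finally, we show that deleting edges from the square grid can raise the uniform walk's optimally restarted hitting time from order $r^2\log r$ to $\exp(\Theta(r^{1/3}))$.

## 2 Local Random Walks with Restarts

For real $d\ge1$, let $\mathbb G(d,A)$ be the class of infinite, connected, simple graphs with

$$|B_s(u)|\le As^d\qquad\text{for every vertex }u\text{ and every }s\ge1.$$

Balls are rooted induced subgraphs, and $|\cdot|$ counts vertices. Degrees in this class are at most $A$. **Throughout, $A\ge A_d$, where $A_d$ depends only on $d$.** Only the constructions of hard graphs use this assumption. Positive constants $c,C$, and those in asymptotic notation, depend only on $d$ and $A$ unless stated otherwise. All proofs are in Appendix A.1.

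### 2.1 Vertex-Level Tasks

An RWNN has a walk algorithm, a recording function, and a reader. We treat the restart rule as a further component.

**Random walk algorithm.** We measure how local a walk is by one parameter.

**Definition 2.1.** A walk algorithm has *range* $\rho\ge1$ if, given the past, the probability of moving from $v_t$ to a neighbor $w$ depends only on $t$ and on the isomorphism type of $B_\rho(v_t)$ with $v_{\max(0,t-\rho)},\dots,v_t,w$ marked.

The uniform walk has range 1. The minimum degree local rule (David & Feige, 2018), its non-backtracking version, and node2vec (Grover & Leskovec, 2016) have range 2. Thus range 2 includes every walk used by Kim et al.

**Restart rule.** Restarts divide a run into *trials*. Each trial begins at $v$, with the clock and history of the walk algorithm reset. The *view* of a run consists of its trajectory, its restart times, and the union of the balls $B_\rho(v_t)$, all up to isomorphism.

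A restart rule decides when to restart, by any randomized function of the view so far. It may also choose the first move of each trial, in any invariant way based on the view. This accommodates implementations that apply non-backtracking across a restart.

The length $l$ counts moves and restarts. An ensemble of walks from $v$ is one run with extra restarts, so our lower bounds also apply to the total length of an ensemble.

**Recording function and reader.** The record uses anonymization with named neighbors, as in Kim et al. It is a function of the view, and it determines the rooted subgraph induced by the visited vertices. The reader is any function of the record. We write $X(G,v)$ for its output.

**Definition 2.2.** The *universal length* $l^*(r,\rho)$ is the least $l$ for which some range-$\rho$ walk and restart rule have the following property. For every invariant real function $\phi$ of radius-$r$ balls, there is a reader with

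$$\mathrm{Prob}\big[\,|X(G,v)-\phi(B_r(v))|<\tfrac12\,\big]>\tfrac23\qquad\text{for all }G\in\mathbb G(d,A),\ v\in V(G).$$

The *optimal local cover time* is $C^*(r,\rho)=\inf\sup_{G,v}C_V(B_r(v))$. Here $C_V$ is the expected time to visit every vertex of the ball, and the infimum is over range-$\rho$ walks and restart rules. In both definitions, the algorithm may be tuned to $d$, $A$ and $r$.

A covering run determines the ball. As in Kim et al. (2025, Theorem 3.4), Markov's inequality then gives

$$l^*(r,\rho)\le 3C^*(r,\rho)+2.\tag{1}$$

It therefore suffices to bound $C^*$ from above and $l^*$ from below.

### 2.2 Reaching a Vertex in One Trial

Let $\tau_x$ be the time at which the uniform walk first visits $x$. If we restart with probability $\alpha$ at each step, a trial from $v$ visits $x$ with probability

$$p_\alpha(v,x)=\mathbb E_v\big[(1-\alpha)^{\tau_x}\big].$$

Its worst case is governed by

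$$\omega_j=\frac{2^{j(3-d)}}{r+2^j},\qquad R(r,J)=\sum_{j=0}^J\omega_j,\qquad \Phi(r,J)=\sqrt{\frac{r}{R(r,J)}}.$$

**Theorem 2.3.** *Let $r\ge1$ and $0<\alpha\le\frac12$, and put $J=\lceil\log_4(1/\alpha)\rceil$ and $\Phi=\Phi(r,J)$.*

- *For all $G\in\mathbb G(d,A)$, $v\in V(G)$ and $x\in B_r(v)$, we have $p_\alpha(v,x)\ge e^{-C\Phi}$.*
- *Some tree in $\mathbb G(d,A)$ has vertices $v$ and $x\in B_r(v)$ with $p_\alpha(v,x)\le 1.1^{-\lfloor\Phi/2\rfloor}$.*

Here is the intuition. Attach $k$ side branches, which we call *leaks*, at equal spacing along a path of length $r$. A leak absorbs a constant fraction of the passing walks if its resistance out to distance $2^J\approx\alpha^{-1/2}$ is at most the spacing $r/k$. In parallel, the leaks then have resistance at most $r/k^2$. The growth condition forces this resistance to be at least of order $R(r,J)$, so there is room for about $\Phi$ leaks.

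## 3 Analysis

For $d\ge2$, define

$$\Lambda=\Lambda_d(r)=\begin{cases}r^{1/3},&d=2,\\ r^{(d-1)/2},&2<d<3,\\ r/\sqrt{\log r},&d=3,\\ r,&d>3.\end{cases}$$

### 3.1 Expressive Power

We begin with walks of bounded range.

**Theorem 3.1.** *Fix $\rho\ge1$, and let $Q$ be either $l^*(r,\rho)$ or $C^*(r,\rho)$. For all sufficiently large $r$,*

$$c\Big(\frac r{\log^2r}\Big)^{2/(2-d)}\le Q\le Cr^{2/(2-d)}\log r\qquad\text{if }1\le d<2,$$

$$e^{c\Lambda}\le Q\le e^{C\Lambda}\qquad\text{if }d\ge2,$$

*where $c$ may also depend on $\rho$. The upper bounds are attained by the uniform walk with a restart probability that depends only on $d$ and $r$.*

The exponent $1/3$ comes from a balance. At $d=2$, trials of length $4^J$ succeed with worst-case probability about $\exp(-\sqrt{r/J})$ when $J\gg\log r$. The best choice is then $J\approx r^{1/3}$.

Degree biases lower the worst-case cover time of an $n$-vertex graph from cubic to quadratic (David & Feige, 2018). Theorem 3.1 shows that they change none of the rates in Table 1. We next ask how much range is needed to make a difference.

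**Theorem 3.2.** *Let $d\ge2$, and let $Q$ be either $l^*(r,\rho)$ or $C^*(r,\rho)$. For all sufficiently large $r$ and all $1\le\rho\le r/12$,*

$$c\,\frac r\rho\log\Big(1+\frac{\rho\Lambda}r\Big)\le\log Q\le C\min\Big\{\Lambda,\ \frac r\rho\log2\rho\Big\},$$

*with constants independent of $\rho$. In particular, $Q$ is polynomially bounded in $r$ if and only if $\rho=\Omega(r)$.*

For $\rho\le r/\Lambda$, both sides have order $\Lambda$. For example, under quadratic growth, a walk that sees and remembers $r^{2/3}$ steps still needs length $\exp(\Theta(r^{1/3}))$.

The two sides also match when $\rho\ge(r/\Lambda)^{1+\varepsilon}$, up to a factor depending on $\varepsilon>0$. For $d>3$, this covers every $\rho$ in the theorem.

### 3.2 Under-reaching

Consider the simple RWNN that averages vertex features along a uniform walk with transition matrix $P$. Kim et al. (2025, Theorem 3.6) show that the expected sensitivity of its output at $v$ to the feature at $x$ is

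$$I_l(v,x)=\frac1{l+1}\sum_{t=0}^l[P^t]_{vx}.$$

They suggest longer walks as one remedy when this is small. The next theorem gives the limit of that remedy.

**Theorem 3.3.** *Let $d\ge2$. As $r\to\infty$,*

$$\inf_{G\in\mathbb G(d,A),\ v\in V(G),\ x\in B_r(v)}\ \sup_{l\ge0}\ I_l(v,x)=e^{-\Theta(\Lambda)}.$$

A vertex in a ball of polynomial size can thus have superpolynomially small influence at every walk length.

## 4 Related Work

**Random walks with restarts.** The closest work is Kim et al. (2025, Theorem 2.5), whose bounds we improve or prove to be of the right exponential order. Dumitriu et al. (2003) studied the optimally restarted hitting time, which they call the *grade*. Janson & Peres (2012) showed that at distance $r$ it has order $r^2\log r$ on $\mathbb Z^2$, and order $r^d$ on $\mathbb Z^d$ for $d\ge3$. In graph learning, Ito et al. (2025) address incomplete coverage by replacing walks with searches, and Bianchi (2026) studies the reach of restart diffusion under a diffusivity assumption. We know of no earlier matching bounds for restarts under a growth condition alone.

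**Volume growth.** Upper bounds on volume give lower bounds on return probabilities (Coulhon & Grigor'yan, 1997) and limit how quickly a walk can travel (Virág, 2002). Two-sided Gaussian estimates between distinct vertices require volume doubling and a Poincaré inequality (Delmotte, 1999). We assume neither.

**Proof techniques.** Lemma A.1 is a discrete form of the logarithmic estimate of Moser (1961). Combining that estimate with cutoff functions is the classical route from quadratic growth to recurrence (see Cheng & Yau, 1975). Lemma A.2 uses Thomson's principle and the method of random paths (Lyons & Peres, 2016). Covering graphs as obstacles to local algorithms go back to Angluin (1980), and subdividing edges to control growth is also standard (e.g., Ganguly et al., 2017). Our contribution is the extremal construction and the sharp rates that it yields together with these tools.

## 5 An Example in the Square Grid

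The graphs behind Theorem 3.1 are designed to defeat all walks of a given range at once. For the uniform walk, a planar example suffices. We attach about $r^{1/3}$ long, thin sectors of the upper half-plane to a segment of the horizontal axis, each by one edge.

**Theorem 5.1.** *For all sufficiently large $r$, some infinite connected subgraph of $\mathbb Z^2$ has vertices $v$ and $x\in B_r(v)$ with the following property. The uniform walk from $v$ needs at least $\exp(cr^{1/3})$ expected steps to reach $x$ under every restart strategy, even one that knows the graph and the current position. Conversely, on every infinite connected subgraph of $\mathbb Z^2$, a suitable restart probability gives $C_V(B_r(v))\le\exp(Cr^{1/3})$ for all $v$. The constants are absolute.*

## 6 Conclusion

Restarts make vertex-level universality possible, but small balls do not make it efficient. For walks of bounded range, the worst-case length is polynomial only below quadratic growth, and it is fully exponential above cubic growth. From quadratic growth on, a polynomial guarantee requires a range comparable to the radius of the task.

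## A Appendix

### A.1 Proofs

For a function $f$ on vertices, write

$$\mathcal Lf(u)=\sum_{w\sim u}(f(w)-f(u)),\qquad \mathcal E(f)=\sum_{uw\in E}(f(u)-f(w))^2,\qquad \|f\|^2=\sum_uf(u)^2.$$

#### A.1.1 Proof of Theorem 2.3 (Section 2.2)

We need three lemmas. The first bounds the reaching probability from below.

**Lemma A.1.** *Let $G\in\mathbb G(d,A)$, $0<\alpha\le\frac12$ and $x\in B_r(v)$. If $f$ is finitely supported and equals 1 on a shortest path $\Gamma$ from $v$ to $x$, then*

$$\big(\log p_\alpha(v,x)\big)^2\le r\big(\mathcal E(f)+2A\alpha\|f\|^2\big).$$

*Proof.* The function $h=p_\alpha(\cdot,x)$ is positive, has $h(x)=1$, and satisfies $h\ge(1-\alpha)Ph$ everywhere. Hence $\mathcal Lh(u)/h(u)\le\deg(u)\,\alpha/(1-\alpha)\le2A\alpha$. Multiplying by $f(u)^2$ and summing gives

$$\sum_{uw\in E}\Big[f(u)^2\Big(\frac{h(w)}{h(u)}-1\Big)+f(w)^2\Big(\frac{h(u)}{h(w)}-1\Big)\Big]\le2A\alpha\|f\|^2.$$

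By the AM–GM inequality, each summand is at least $-(f(u)-f(w))^2$. On an edge $e$ of $\Gamma$, the summand equals $2\cosh\delta_e-2\ge\delta_e^2$, where $\delta_e$ is the increment of $\log h$ along $e$. Therefore

$$\sum_{e\in\Gamma}\delta_e^2\le\mathcal E(f)+2A\alpha\|f\|^2.$$

There are at most $r$ increments, and their sum is $-\log h(v)$. The claim follows from Cauchy–Schwarz. ∎

A *$(k,L,M,\kappa)$-leaky path* is the union of a ray $y_0y_1y_2\cdots$ and pairwise vertex-disjoint finite connected graphs $S_0,\dots,S_{k-1}$, called leaks. The leak $S_i$ meets the ray only in its *foot* $y_{iL}$. We require each leak to carry a random simple path from its foot to another of its vertices, such that

$$\sum_e\theta(e)^2+M\sum_u\nu(u)^2\le\kappa L.\tag{2}$$

Here $\theta(e)$ is the probability that the path uses $e$, and $\nu$ is the law of its endpoint.

**Lemma A.2.** *On a $(k,L,M,\kappa)$-leaky path, let $h\ge0$ satisfy $h(y_{kL})=1$, and $\mathcal Lh\ge h/M$ at every other vertex. Then $h(y_0)\le(1+1/\kappa)^{-k}$.*

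*Proof.* Fix a leak $S=S_i$ with foot $y$. Put $I=\sum_{u\in S\setminus y}\mathcal Lh(u)\ge0$, and let $\mathcal E_S$ be the energy within $S$. The Laplacian of $h$ computed within $S$ sums to zero, so it equals $-I$ at $y$. Summation by parts in $S$ gives

$$h(y)I=\mathcal E_S(h)+\sum_{u\in S\setminus y}h(u)\mathcal Lh(u)\ge\mathcal E_S(h)+\frac1M\sum_{u\in S\setminus y}h(u)^2.$$

Telescope $h$ along the random path, take expectations, and apply Cauchy–Schwarz with (2):

$$h(y)\le\sum_{uw\in E(S)}\theta(uw)|h(u)-h(w)|+\sum_u\nu(u)h(u)\le\sqrt{\kappa L\,h(y)I}.$$

Thus $I\ge h(y)/(\kappa L)$.

For $iL\le n<(i+1)L$, sum $\mathcal Lh$ over the finite component left by deleting the edge $y_ny_{n+1}$. The sum equals $h(y_{n+1})-h(y_n)$. All its terms are nonnegative, so it is at least $I$. Hence $h(y_{(i+1)L})\ge(1+1/\kappa)h(y_{iL})$. Iterating over $i$ proves the lemma. ∎

The third lemma builds leaks within the growth budget. Its parameter $K$ will be used in Appendix A.1.2. Put $\Delta=\lceil2^d\rceil+1\ge3$.

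**Lemma A.3.** *Let $k,L\ge1$ and $J\ge0$ be integers, and let $K\ge1$. Suppose that*

$$\frac kK\sum_{j=0}^J\frac{2^{j(3-d)}}{kL+2^j}\le16L.\tag{3}$$

*Then there is a $(k,L,4^J,10)$-leaky path $T$ that is a tree, has degrees at most $\Delta$, and satisfies $|B_s(u)|\le CKs^d$ for all $u$ and $s\ge1$. Here $C$ depends only on $d$.*

*Proof.* **Widths.** For $s\ge1$, define

$$m(s)=\min\{k,\max(1,s/L)\},\qquad W(s)=Ks^{d-1}/m(s).$$

Both $m(s)$ and $s^d/m(s)$ are nondecreasing. For $s\le L$, we have $W(s)\ge1$. For $s>L$, we have $m(s)\le2ks/(kL+s)$. So (3) gives

$$\sum_{j=0}^J\frac{2^j}{W(2^j)}\le2L+32L=34L.$$

In particular, $W(2^j)\ge1/34$ also when $L<2^j\le2^J$.

Let $W_j=\min_{j\le i\le J}W(2^i)$, and let $w_j\ge1$ be the largest power of two not exceeding $34W_j$. Since $W(2s)\le2^{d-1}W(s)$, we have $W_j\le W_{j+1}\le2^{d-1}W_j$. Hence $w_{j+1}/w_j$ is an integer between $1$ and $2^d$. Moreover,

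$$\sum_{j=0}^J\frac{2^j}{w_j}\le\frac1{17}\sum_{j=0}^J\sum_{i=j}^J\frac{2^j}{W(2^i)}\le\frac2{17}\sum_{i=0}^J\frac{2^i}{W(2^i)}\le4L.\tag{4}$$

**Construction.** Each leak begins with one edge from its foot to the root of a complete binary tree with $w_0$ leaves. This tree is a single vertex if $w_0=1$. Stage 0 attaches one edge to each leaf. For $1\le j\le J$, stage $j$ attaches $w_j/w_{j-1}$ paths of length $2^j$ to the end of each path of stage $j-1$. Thus stage $j$ has $w_j$ paths, and all degrees are at most $\Delta$.

Let the random path end at a uniform vertex among the $2^Jw_J$ vertices added in stage $J$. The first edge and the binary tree contribute at most 2 to $\sum\theta(e)^2$. Edges of stage $j$ have $\theta(e)\le1/w_j$, so the stages contribute at most $4L$ by (4). Also $4^J\sum\nu(u)^2=2^J/w_J\le4L$. This proves (2) with $\kappa=10$.

**Growth.** Fix $s\ge1$, and let $j$ be the largest index in $\{0,\dots,J\}$ with $2^j\le4s$. Call the part of a leak up to and including stage $j$ its *core*. Apart from its foot, a core has at most

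$$4\cdot2^jw_j\le136K\,\frac{2^{jd}}{m(2^j)}\le136K\,\frac{(4s)^d}{m(s)}$$

vertices. A ball of radius $s$ that meets several leaks contains their feet, so it meets at most $\min(k,1+2s/L)\le3m(s)$ leaks. If it lies within the ray and the cores, it therefore has at most $CKs^d$ vertices.

Otherwise, it contains a vertex $z$ on a path of a later stage. That path has length greater than $4s$, and the paths sharing an endpoint with it have length greater than $2s$. The ball lies in $B_{2s}(z)$, which is contained in these paths and has at most $1+4\Delta s$ vertices. ∎

*Proof of Theorem 2.3.* For the first claim, let $\Gamma$ be a shortest path from $v$ to $x$, and let $N_s$ be the set of vertices within distance $s$ of it. For integer $s\ge1$, at most $r/s+1$ balls of radius $2s$ cover $N_s$. Hence

$$|N_{2^{j+1}}|\le C(r+2^j)2^{j(d-1)}=C4^j/\omega_j.$$

Define

$$f_j(u)=\min\{1,\max\{0,\,2-2^{-j}\operatorname{dist}(u,\Gamma)\}\}.$$

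This function is supported in $N_{2^{j+1}}$. It changes only across edges joining distances $t$ and $t+1$ from $\Gamma$ with $2^j\le t<2^{j+1}$, and there it changes by $2^{-j}$. Thus $\|f_j\|^2\le C4^j/\omega_j$ and $\mathcal E(f_j)\le C/\omega_j$, and different $f_j$ change on disjoint sets of edges.

Write $R=R(r,J)$ and $f=\sum_{j=0}^J(\omega_j/R)f_j$. Then $f=1$ on $\Gamma$, and

$$\mathcal E(f)=\sum_j\frac{\omega_j^2}{R^2}\mathcal E(f_j)\le\frac CR,\qquad \|f\|\le\frac CR\sum_j2^j\sqrt{\omega_j}\le\frac{C2^J}{\sqrt R}.$$

The last step uses Cauchy–Schwarz. Since $\alpha4^J\le4$, Lemma A.1 gives $(\log p_\alpha(v,x))^2\le Cr/R=C\Phi^2$.

For the second claim, put $k=\lfloor\Phi/2\rfloor$. If $k=0$, a ray suffices, so assume $k\ge1$. Since $R\ge1/(r+1)$, we have $k\le r$. Let $L=\lfloor r/k\rfloor$, so that $r/2\le kL\le r$. With $K=1$, the left side of (3) is at most

$$2kR=\frac{2kr}{\Phi^2}\le\frac r{2k}\le L.$$

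Take the tree of Lemma A.3, with $v=y_0$ and $x=y_{kL}$. Away from $x$, the function $h=p_\alpha(\cdot,x)$ satisfies $\mathcal Lh(u)=\frac\alpha{1-\alpha}\deg(u)h(u)\ge4^{-J}h(u)$. Lemma A.2 gives $h(v)\le1.1^{-k}$. ∎

#### A.1.2 Proof of Theorem 3.1 (Section 3.1)

We first evaluate $\Phi$.

**Lemma A.4.** *If $d<2$, then $\Phi(r,J)^2\ge cr2^{-J(2-d)}$ for all $J\ge0$, and $\Phi(r,J)^2\le Cr2^{-J(2-d)}$ when $2^J\ge r$. If $d\ge2$ and $r$ is large, then $\Phi(r,J)=\Theta(\Lambda)$ uniformly for $\Lambda\le J\le3\Lambda$.*

*Proof.* We always have $\omega_j\le2^{j(2-d)}$, and $\omega_j\ge\frac122^{j(2-d)}$ when $2^j\ge r$. This proves the claims for $d<2$.

Put $j_0=\lceil\log_2r\rceil$. For $j\le j_0$, we have $\omega_j=\Theta(2^{j(3-d)}/r)$. Summing over both ranges shows that, for $J\ge j_0$, the order of $R(r,J)$ is

$$J-j_0+1\ \ (d=2),\qquad r^{2-d}\ \ (2<d<3),\qquad \frac{\log r}r\ \ (d=3),\qquad \frac1r\ \ (d>3).$$

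Since $\Lambda\ge2j_0$ for large $r$, the claim follows. ∎

The next lemma hides the leaks from every walk of a given range.

**Lemma A.5.** *There are constants $D\ge2$, $A_d$ and $C$, depending only on $d$, with the following property. Let $r,g,k\ge1$ and $a,J\ge0$ be integers, put $b=2^a$, and suppose that*

$$D^{g-1}\le b^{d-1},\qquad \max(k,g+2)\,b\le r/2,\qquad k^2D^{g-1}\le\Phi(r,J+a)^2.\tag{5}$$

*Then some $G\in\mathbb G(d,A_d)$ has vertices $v,v'$ such that $B_r(v')$ contains a triangle and $B_r(v)$ does not. For every walk of range $\rho\le gb$, every restart rule, and every length $l\le4^J$, the views from $v$ and $v'$ have total variation distance at most*

$$C\,l^2\,1.1^{-k}.\tag{6}$$

*Proof.* **The tree.** Put $K=b^{d-1}/D^{g-1}\ge1$ and $L=\lfloor r/(2kb)\rfloor\ge1$, so that $r/4\le kLb\le r/2$. The left side of (3) equals

$$\frac{kD^{g-1}}b\sum_{j=0}^J\frac{(b2^j)^{3-d}}{kLb+b2^j}\le\frac{4kD^{g-1}}bR(r,J+a)\le\frac{4r}{kb}\le16L.$$

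Let $T$ be the tree of Lemma A.3, and properly color its edges with $\Delta$ colors. Let $\sigma_i$ be the involution that swaps the endpoints of each edge of color $i$ and fixes all other vertices.

**A regular graph above the tree.** By Erdős & Sachs (1963), for every $\gamma\ge3$ there is a $\Delta$-regular graph of girth at least $\gamma$ on at most $4\Delta^\gamma$ vertices. Take $\gamma=2g+2$, and let $H$ be the bipartite double cover of this graph. Then $H$ has girth at least $2g+2$, and $|H|\le D^g$ for $D=8\Delta^4$. Being regular and bipartite, $H$ splits into perfect matchings $\eta_1,\dots,\eta_\Delta$, which we regard as involutions.

On $V(T)\times V(H)$, join $(u,z)$ to $(\sigma_iu,\eta_iz)$ for each $i$. Choose a vertex $v$ with first coordinate $y_0$, and let $\hat T$ be its component. This graph is infinite, simple and $\Delta$-regular. Its projection to $H$ is locally bijective, so its girth is at least $2g+2$. Its projection to $T$ does not increase distances, so its radius-$s$ balls have at most $CKD^gs^d=CDb^{d-1}s^d$ vertices.

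Let $G_0$ be obtained by replacing each edge of $\hat T$ with a path of length $b$. Its girth is at least $(2g+2)b\ge2\rho+2$.

For $1\le s<b$, a radius-$s$ ball of $G_0$ has at most $1+2\Delta s$ vertices. For $s\ge b$, it is contained in the subdivided edges incident to a ball of radius $2s/b$ in $\hat T$. Its size is then at most

$$\Delta b\cdot CDb^{d-1}(2s/b)^d.$$

In both cases the size is $O(s^d)$, with a constant depending only on $d$.

**The two queries.** Let $Z$ be the set of vertices of $\hat T$ with first coordinate $y_{kL}$. Lifting the ray from $v$ gives a vertex $x$ with first coordinate $y_{kL+g+1}$. Its distance from $v$ in $G_0$ is $(kL+g+1)b\le r-1$.

Let $G_1$ be a copy of $G_0$ with two new vertices that form a triangle with $x$. Let $v'$ be the copy of $v$. Form $G$ by joining $G_0$ and $G_1$ with one edge, whose endpoints are farther than $r+4^J+gb$ from $v$ and $v'$. This edge affects neither the two radius-$r$ balls nor the views. Every ball of $G$ lies in the union of one ball of $G_0$ and one of $G_1$ of the same radius. So $G\in\mathbb G(d,A_d)$ for a suitable $A_d$.

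In $G_0$, the set $Z$ separates $v$ from $x$ and has distance at least $(g+1)b>\rho$ from $x$. The two runs can therefore be coupled to have identical views unless the run in $G_0$ visits $Z$. It remains to bound the probability of this event.

**Geodesics rarely meet $Z$.** Put $M=4^J$ and $\lambda=M/(M+1)$. The uniform walk on $\hat T$ projects to the chain on $T$ that applies a uniformly random $\sigma_i$. Let $\tau$ be the time at which this chain hits $y_{kL}$, and put $h(u)=\mathbb E_u\lambda^\tau$. Away from $y_{kL}$, we have $\mathcal Lh=\Delta h/M$ on $T$. Lemma A.2 gives $h(y_0)\le1.1^{-k}$.

The universal cover of $\hat T$ is the $\Delta$-regular tree, which we root above $v$. Let $\beta$ be the probability that the geodesic from the root to a uniform vertex at depth $M$ contains a lift of $Z$.

Let $\zeta$ be the time at which the uniform walk on this tree reaches depth $M$. The depth has drift at least $1/3$, so $\mathbb E\zeta\le3M$. By symmetry, the position at time $\zeta$ is uniform and independent of $\zeta$. By then, the walk has visited the whole geodesic to that position. Jensen's inequality gives

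$$h(y_0)\ge\beta\,\mathbb E\lambda^\zeta\ge\beta\lambda^{3M}\ge e^{-3}\beta.\tag{7}$$

**Arbitrary walks.** Run the given algorithm on $G_0$ without restarts, and lift it to the universal cover $U$, a subdivided $\Delta$-regular tree. By the girth bound, the covering map is an isomorphism on induced balls of radius $\rho$. The lifted walk thus follows the same algorithm on $U$, and its law is invariant under automorphisms fixing the root.

At each time $t\le M$, its position is therefore uniform, conditionally on its depth. It can lie above $Z$ only at a depth $sb$ with integer $s\le M$. A uniform vertex at that depth has the law of the $s$-th vertex of the random geodesic defining $\beta$. Hence $\mathrm{Prob}[v_t\in Z]\le\beta$, and the walk meets $Z$ within $l$ steps with probability at most $l\beta$.

**Restarts.** At most $l$ trials contain a move. For each of them and each of the $\Delta$ neighbors of $v$, sample in advance an independent $l$-step walk conditioned on that first move. Whatever the restart rule, its run can be assembled from prefixes of these $\Delta l$ walks.

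The unconditioned first move is uniform by symmetry. So the probabilities that these walks meet $Z$ sum to at most $\Delta l\cdot l\beta$. Together with (7), this proves (6). ∎

Suppose that (6) is at most $1/3$ for some $l\le4^J$. Then no reader of a run of length at most $l$ can approximate the triangle indicator within $1/2$ with probability above $2/3$ at both $v$ and $v'$. Hence $l^*(r,\rho)>l$.

*Proof of Theorem 3.1.* **Upper bounds.** Use the uniform walk with $\alpha=4^{-J}$. Trials are independent and have mean length $4^J$, including the restart. By Theorem 2.3, each visits any given vertex of $B_r(v)$ with probability at least $p=e^{-C\Phi(r,J)}$.

The probability that $n$ trials fail to cover the ball is at most $Ar^de^{-pn}$. The expected number of trials needed is therefore at most $1+(1+\log(Ar^d))/p$. Wald's identity gives

$$C_V(B_r(v))\le C\,4^Je^{C\Phi(r,J)}\log r.$$

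For $d<2$, take $J=\lceil(\log_2r)/(2-d)\rceil$. For $d\ge2$, take $J=\lceil\Lambda\rceil$. Lemma A.4 gives the stated bounds.

**Lower bounds.** Apply Lemma A.5 with $g=1$ and with $b=2^a\in[\rho,2\rho)$. The first condition of (5) is automatic.

For $d<2$, let $k=\lceil C_1\log r\rceil$ with $C_1$ large. Let $J$ be the largest integer with $cr2^{-(J+a)(2-d)}\ge k^2$, where $c$ is from Lemma A.4. For large $r$, (5) holds and

$$4^J=\Theta\big((r/\log^2r)^{2/(2-d)}\big),$$

with constants that may depend on $\rho$. Since $4^J\le r^{2/(2-d)}$, a large enough $C_1$ makes (6) at most $1/3$ at $l=4^J$.

For $d\ge2$, take $J=\lceil\Lambda\rceil$ and $k=\lfloor c_1\Lambda/b\rfloor$ with $c_1$ small. Since $\Lambda\le r$, Lemma A.4 gives (5) for large $r$. Then (6) is at most $1/3$ at $l=\lfloor1.1^{k/3}\rfloor\le4^J$.

Inequality (1) transfers each bound to the other quantity. ∎

#### A.1.3 Proof of Theorem 3.2 (Section 3.1)

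*Proof.* **Lower bound.** Put $z=\rho\Lambda/r\le\rho$. For a small constant $c_2$, set

$$g=\max\{1,\lfloor\tfrac12\log_Dz\rfloor\},\qquad k=\Big\lfloor c_2\frac r\rho\log(1+z)\Big\rfloor,\qquad J=\lceil\Lambda\rceil.$$

If $g>1$, then $g\le D^g\le\sqrt z\le\sqrt\rho$. So in every case $\rho/g\ge\sqrt\rho\ge1$, and we can choose $b=2^a\in[\rho/g,2\rho/g)$ with $a\ge0$. We check the three conditions of (5).

1. The first is trivial for $g=1$. Otherwise, $D^{g-1}\le\sqrt\rho\le b\le b^{d-1}$.
2. We have $(g+2)b\le6\rho\le r/2$. Since $\log(1+z)\le Cg$, we also have $kb\le2c_2Cr\le r/2$.
3. For large $r$, we have $\Lambda\le J+a\le3\Lambda$, so $\Phi(r,J+a)\ge c\Lambda$. On the other hand,
$$k^2D^{g-1}\le c_2^2\Lambda^2\,\frac{\log^2(1+z)\max(1,\sqrt z)}{z^2}.$$
The fraction is bounded for $z>0$, so a small $c_2$ suffices.

By concavity, $\log(1+\Lambda)\le(r/\rho)\log(1+z)\le\Lambda$. Thus $k\le J$, and $k\to\infty$ uniformly in $\rho$. For large $r$, (6) is at most $1/3$ at $l=\lfloor1.1^{k/3}\rfloor\le4^J$. With (1), this proves the lower bound for both quantities.

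**Upper bound.** The uniform walk gives $\log Q\le C\Lambda$, which also settles $\rho=1$. For $\rho\ge2$, put $n=\lfloor\rho/2\rfloor$ and divide each trial into blocks of $n$ moves. A block starting at $u$ chooses a uniform target in $B_n(u)$ and follows a uniformly random shortest path to it. It fills any remaining steps with uniform moves. Restart after $r$ moves.

The law of a block is determined invariantly by $B_n(u)$, and this ball lies in $B_\rho(v_t)$ throughout the block. Given the trajectory, the law of the next move depends only on this ball and the elapsed part of the block. So the walk has range $\rho$.

For $x\in B_r(v)$, cut a shortest path from $v$ to $x$ into pieces of length $n$, the last possibly shorter. A trial visits $x$ if its successive targets are the ends of these pieces. This has probability at least $(An^d)^{-\lceil r/n\rceil}$. The union bound from the proof of Theorem 3.1 gives

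$$C_V(B_r(v))\le Cr\log r\cdot(An^d)^{\lceil r/n\rceil}.$$

Since $\log r\le r/\rho+\log\rho$, the logarithm of the right side is $O((r/\rho)\log2\rho)$.

**Polynomial length.** Put $q=r/\rho$. The upper bound on $\log Q$ is $O(q\log r)$. The function $q\log(1+\Lambda/q)$ increases with $q$, and for each fixed $q$ it is at least $(q/3-o(1))\log r$. Hence $\log Q=O(\log r)$ exactly when $q$ stays bounded. ∎

#### A.1.4 Proof of Theorem 3.3 (Section 3.2)

*Proof.* Put $J=\lceil\Lambda\rceil$ and $\alpha=4^{-J}$, so that $\Phi(r,J)=\Theta(\Lambda)$.

For any graph in the class and any $x\in B_r(v)$, Theorem 2.3 gives $p=p_\alpha(v,x)\ge e^{-C\Lambda}$. Also $p\le\mathrm{Prob}[\tau_x\le l]+e^{-\alpha l}$. Choosing $l=\lceil\alpha^{-1}\log(2/p)\rceil$ yields

$$I_l(v,x)\ge\frac p{2(l+1)}\ge e^{-C\Lambda}.$$

Conversely, take the tree from the proof of Theorem 2.3, with $v=y_0$ and $x=y_{kL}$. For $l\le4^J$,

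$$I_l(v,x)\le\mathrm{Prob}[\tau_x\le l]\le(1-\alpha)^{-1/\alpha}p_\alpha(v,x)\le4e^{-c\Lambda}.$$

For $l>4^J$, note that $x$ has degree 2 and is followed by a ray without leaks. By the usual estimate for the simple walk on $\mathbb Z$, each visit to $x$ starts an excursion into this ray longer than $l$ with probability at least $c/\sqrt l$. The expected number of visits by time $l$ is therefore at most $C\sqrt l$. Hence $I_l(v,x)\le C/\sqrt l\le C2^{-\Lambda}$. ∎

#### A.1.5 Proof of Theorem 5.1 (Section 5)

*Proof.* Infinite connected subgraphs of $\mathbb Z^2$ belong to $\mathbb G(2,5)$. The upper bound is therefore that of Theorem 3.1, whose proof holds for every $A$.

For the lower bound, put $k=\lfloor r^{1/3}\rfloor\ge2$, $L=k^2$, $Y=2^k$ and $M=Y^2$. We build a $(k,L,M,12)$-leaky path with ray $y_n=(n,0)$.

Write $u_q=L+q/k$. For the leak with index $0\le i<k$, choose independently a uniform $\xi\in[i,i+\frac12]$ and a uniform $N\in\{Y+1,\dots,2Y\}$. Put $z_0=iL$, and $z_q=\lfloor\xi u_q\rfloor$ for $q\ge1$. In step $q=1,\dots,N$, the random path goes up from $(z_{q-1},q-1)$ to $(z_{q-1},q)$, and then right to $(z_q,q)$. Let $S_i$ be the union of all possible such paths.

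In row $q\ge1$, the leak $S_i$ uses only columns in the interval $(iu_q-2,\,(i+\frac12)u_q]$. Since $u_q\ge4$, these intervals are disjoint for different $i$. So the leaks are vertex-disjoint, and each meets the ray only in its foot.

We now check (2). The edges of step 1 contribute at most $L/2+2\le L$ to $\sum\theta(e)^2$.

For $q\ge2$, we have $z_q-z_{q-1}\in\{0,1\}$, because $\xi<k$. The path can visit $(z,q)$ only if $\xi u_q\in[z,z+2)$, which has probability at most $4/u_q\le4k/q$. Step $q$ uses at most two edges, each with an endpoint in row $q$. Over the possible edges of step $q$, we thus have $\sum\theta(e)\le2$ and $\max\theta(e)\le4k/q$. The steps $q\ge2$ together contribute at most

$$\sum_{q=2}^{2Y}\frac{8k}q\le8k\log(2Y)\le9L.$$

Finally, $\max\nu\le4k/Y^2$, so $M\sum\nu(u)^2\le4k\le2L$. This proves (2) with $\kappa=12$.

Let $v=y_0$ and $x=y_{kL}$, which are at distance $k^3\le r$. Put $\lambda=M/(M+1)$ and $h(u)=\mathbb E_u\lambda^{\tau_x}$. Away from $x$, we have $\mathcal Lh(u)=\deg(u)h(u)/M$. Lemma A.2 gives

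$$\mathrm{Prob}_v[\tau_x\le M]\le e\,h(v)\le e\,(13/12)^{-k}.$$

Sample the trials in advance as in Lemma A.5. Since $\deg(v)=2$, any restart strategy reaches $x$ within $l\le M$ steps with probability at most $2el(13/12)^{-k}$. This is below $1/2$ for $l=\lfloor(13/12)^k/12\rfloor$. The expected hitting time is therefore at least $l/2\ge\exp(cr^{1/3})$. ∎

### A.2 Limitations and Future Work

Our results concern the worst case, and the hard graph depends on $r$ and $\rho$. They do not predict behavior on a particular dataset, and we have not optimized $A_d$ or the constants in the exponents.

Two quantitative gaps remain. For $d<2$, the bounds of Theorem 3.1 differ by powers of $\log r$. For $2\le d\le3$, the exponents in Theorem 3.2 can differ by up to a logarithmic factor when $\rho$ is slightly larger than $r/\Lambda$.

Finally, all restarts here return to the query vertex. The lower bounds do not apply to algorithms that jump to other previously visited vertices, or that use edge weights computed from the whole graph.
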